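# The Price of Rank Reduction in Binary Maximization of Orthogonally Invariant Quadratic Forms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A positive semidefinite quadratic form of fixed rank can be maximized over binary vectors in polynomial time, so a full-rank form is often replaced by its leading principal components. We determine the order of the resulting loss for large matrices with Haar-distributed eigenvectors. The eigenvalues are assumed bounded, with a nondegenerate limiting distribution and no outlier above it. If the discarded eigenvalues stay away from the top of the spectrum, the least expected loss of any rule based on the retained components equals, up to constant factors and a vanishing term, their normalized sum of squared deviations from their mean. No limit is placed on the complexity of the rule. We apply this to binary spreading code design against equal-power Gaussian interfering codes, at fixed load and noise level. In the large-system limit, discarding a small fixed fraction $\delta$ of the components costs a signal-to-noise ratio of order $\delta$ under plain truncation. Recentering the eigenvalues lowers the loss to order $\delta^{7/3}$, and no rule does better. Every such rule misses the optimal code with probability tending to one.**

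***Index Terms*—Binary sequences, code-division multiple-access (CDMA), lower bounds, maximization of quadratic forms, principal components, random matrices.**

## I. Introduction

Maximizing a quadratic form of order $N$ over $\{\pm1\}^N$ is NP-hard in general, but takes polynomial time when the form is positive semidefinite of fixed rank $D$ [1]–[3]. Karystinos and Liavas [1] construct a set of at most $\sum_{d<D}\binom{N-1}{d}$ candidate vectors that contains a maximizer. For a form of high rank, they propose to keep the $D$ leading principal components and to raise $D$ until the approximation is adequate. In their spreading code experiment with $N=16$, four components almost always yield the full-rank optimum. This raises the question of how much rank reduction can achieve as $N$ grows.

Later work extends the fixed-rank method to other alphabets and feasible sets [4], [5] and shows, under the exponential time hypothesis, that the exponent of its running time must grow linearly with $D$ [6]. These results concern the cost of the reduced problem. The quality of its solution is usually bounded through the first discarded eigenvalue, as in [7] for sparse principal components. For random matrices, the sign of the leading eigenvector was analyzed in the Sherrington–Kirkpatrick model in [8]. Binary forms with Haar-distributed eigenvectors have been studied by the replica method [9] and, rigorously, at high temperature [10]. We know of no earlier lower bound on the loss of arbitrary rules that retain most of the components.

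In the present work, we prove matching lower and upper bounds for Haar-distributed eigenvectors, under a mild assumption on the spectrum. For code design against equal-power Gaussian interferers, with a small fraction $\delta$ of the components discarded, the first discarded eigenvalue bounds the loss only by $\mathcal O(\delta^{2/3})$. We show that the best possible limiting loss has order $\delta^{7/3}$. It is attained by the algorithm of [1] after a shift of the eigenvalues, whereas plain truncation loses order $\delta$. Hence a vanishing loss requires $D=N-o(N)$, although a single component suffices for real-valued codes.

The proof studies the mean energy $f(t)$ that a nearly optimal binary vector places on an eigenvector with eigenvalue $t$. We show that the derivative of $-1/f$ is nonnegative and *concave*, which pins the slope of $f$ between two positive constants. We borrow three ideas: integration by parts on the orthogonal group [11], the derivation of concentration from differentiability of a free energy [12], and the link between definiteness of divided differences and convexity that originates with Loewner (see [13]).

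Section II specifies the model, Section III gives the general bounds, and Section IV applies them to code design. Section V concludes. The longer proofs are in the Appendices.

*Notation:* Vectors and matrices are bold, $\mathcal E$ denotes expectation, and logarithms are natural. The divided difference of a function $h$ is $h[s,t]=(h(s)-h(t))/(s-t)$.

## II. Problem Statement

Let

$$\mathbf A=\sum_{n=1}^N\lambda_n\mathbf q_n\mathbf q_n^T,\qquad \lambda_1\ge\dots\ge\lambda_N, \tag{1}$$

where $\mathbf Q=[\mathbf q_1\dots\mathbf q_N]$ is a Haar-distributed orthogonal matrix. The eigenvalues are deterministic and depend on $N$. Random eigenvalues independent of $\mathbf Q$ are handled by conditioning.

*Assumption 1:* The eigenvalues are bounded below by a constant $a$. Their empirical distribution converges weakly to a compactly supported law $\nu$ that is not a point mass, and $\lambda_1\to b\triangleq\max\operatorname{supp}\nu$.

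The loss of $\mathbf x\in\{\pm1\}^N$ is

$$\operatorname{loss}(\mathbf x)\triangleq\frac1N\Big(\max_{\mathbf y\in\{\pm1\}^N}\mathbf y^T\mathbf A\mathbf y-\mathbf x^T\mathbf A\mathbf x\Big). \tag{2}$$

A *rank-$D$ rule*, $D<N$, is any measurable and possibly randomized choice of a binary vector from $\mathbf q_1,\dots,\mathbf q_D$ and all the eigenvalues. Let $L_D$ be the least expected loss of such a rule. A rule of lower rank is also a rank-$D$ rule, so lower bounds for one value of $D$ hold for all smaller values.

We shall compare $L_D$ with

$$T_D\triangleq\frac1N\sum_{n>D}(\lambda_n-\bar\lambda)^2,\qquad \bar\lambda\triangleq\frac1{N-D}\sum_{n>D}\lambda_n. \tag{3}$$

Throughout, $\delta_0$ is a fixed number with $0<\delta_0<\nu((-\infty,b))$. If $\nu$ has no atom at $b$, any $\delta_0\in(0,1)$ is allowed.

The substitution $\lambda_n\mapsto(\lambda_n-a)/(\lambda_1-a)$ rescales (2) and $T_D$ by factors with positive limits. In the proofs we may therefore assume that

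$$0\le\lambda_n\le1,\qquad \lambda_1=b=1. \tag{4}$$

Under (4), fix $\gamma\in(0,1)$ with $\nu([0,1-\gamma))>\delta_0$. For large $N$, the set $\mathcal L\triangleq\{n:\lambda_n\le1-\gamma\}$ has at least $\delta_0N$ elements.

## III. The Loss Due to Rank Reduction

### A. Theoretic Developments

Write $\mathbf z=\mathbf Q^T\mathbf x$. For $\boldsymbol\theta\in\mathbb R^N$, define

$$F(\boldsymbol\theta)\triangleq\frac1N\,\mathcal E\max_{\mathbf x\in\{\pm1\}^N}\sum_{n=1}^N\theta_nz_n^2. \tag{5}$$

This function is convex and invariant under permutations of its arguments. Let $\boldsymbol\lambda^\flat$ be obtained from $\boldsymbol\lambda$ by replacing its last $N-D$ entries with $\bar\lambda$.

*Proposition 1:* We have $L_D=F(\boldsymbol\lambda)-F(\boldsymbol\lambda^\flat)$. This loss is attained by maximizing $\|\mathbf V^T\mathbf x\|$, where

$$\mathbf V=\Big[\sqrt{\lambda_1-\bar\lambda}\,\mathbf q_1\ \dots\ \sqrt{\lambda_D-\bar\lambda}\,\mathbf q_D\Big]. \tag{6}$$

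*Proof:* Given $\mathbf q_1,\dots,\mathbf q_D$, the other eigenvectors form a uniformly distributed orthonormal basis of their orthogonal complement. The conditional mean of $\mathbf A$ is therefore $\bar{\mathbf A}=\bar\lambda\mathbf I+\mathbf V\mathbf V^T$. The best rule maximizes $\mathbf x^T\bar{\mathbf A}\mathbf x=\sum_n\lambda_n^\flat z_n^2$. □

Convexity alone gives only $L_D\ge0$, and for real vectors of fixed norm the corresponding loss is zero. The next proposition supplies the curvature that the binary alphabet creates. Call $\boldsymbol\theta$ *admissible* if $\theta_n\in[0,1-\gamma]$ for $n\in\mathcal L$ and $\theta_n=\lambda_n$ otherwise.

*Proposition 2:* Under Assumption 1 and (4), there are constants $c_0,C_0>0$, depending only on $\nu,\delta_0,\gamma$, and a sequence $\varepsilon_N\to0$ with the following property. For every admissible $\boldsymbol\theta$, there is a function $f$ with $c_0\le f'\le C_0$ on $[0,1-\gamma]$ such that, for all admissible $\boldsymbol\theta'$,

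$$F(\boldsymbol\theta')\ge F(\boldsymbol\theta)+\frac1N\sum_{n\in\mathcal L}f(\theta_n)(\theta_n'-\theta_n)-\varepsilon_N. \tag{7}$$

The proof occupies Appendices A and B. Our main result follows from two applications of (7).

*Theorem 1:* Under Assumption 1, there are $c,C>0$, depending only on $\nu,a,\delta_0$, such that

$$c\,T_D-o(1)\le L_D\le C\,T_D+o(1) \tag{8}$$

as $N\to\infty$, uniformly over $(1-\delta_0)N\le D<N$.

*Proof:* Put $\mathbf e=\boldsymbol\lambda-\boldsymbol\lambda^\flat$. Its entries sum to zero, it is supported on $\mathcal L$, and $\|\mathbf e\|^2=NT_D$. Apply (7) with $\boldsymbol\theta=\boldsymbol\lambda$ and $\boldsymbol\theta'=\boldsymbol\lambda^\flat$ to obtain

$$L_D\le\frac1N\sum_{n>D}\big(f(\bar\lambda+e_n)-f(\bar\lambda)\big)e_n+\varepsilon_N\le C_0T_D+\varepsilon_N.$$

Next take $\boldsymbol\theta=\boldsymbol\lambda^\flat+\mathbf e/2$ and $\boldsymbol\theta'=\boldsymbol\lambda$. Since $\boldsymbol\lambda^\flat$ is an average of permutations of $\boldsymbol\theta$, we have $F(\boldsymbol\theta)\ge F(\boldsymbol\lambda^\flat)$. With the function $f$ that belongs to this $\boldsymbol\theta$,

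$$L_D\ge\frac1{2N}\sum_{n>D}\big(f(\bar\lambda+e_n/2)-f(\bar\lambda)\big)e_n-\varepsilon_N\ge\frac{c_0}4T_D-\varepsilon_N.\qquad\square$$

### B. Algorithmic Consequences

By Proposition 1, the algorithm of [1] applied to (6) is optimal among rank-$D$ rules. One could still hope to improve on it by producing many candidates from the leading components and comparing them on the *full* matrix $\mathbf A$. The next theorem, proved in Appendix C, shows that removing the loss in this way takes exponentially many candidates.

*Theorem 2:* Let Assumption 1 hold, fix $\delta\in(0,\delta_0]$, and let $D=\lceil(1-\delta)N\rceil$. Suppose that $\tau\triangleq\liminf T_D>0$. There is $\xi>0$, depending only on $\nu,a,\delta_0,\delta,\tau$, such that the following holds for large $N$. If a list of at most $e^{\xi N}$ binary vectors is chosen from $\mathbf q_1,\dots,\mathbf q_D$ and the eigenvalues, then with probability at least $1-e^{-\xi N}$ every listed vector has loss at least $c\tau/2$.

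## IV. Application Example

In the code design problem of [1, Sec. IV], a user with energy $P$ and code $\mathbf x/\sqrt N$ attains the signal-to-noise ratio (SNR)

$$\mathrm{SNR}(\mathbf x)=\frac PN\,\mathbf x^T\mathbf R^{-1}\mathbf x,\qquad \mathbf R=\sigma^2\mathbf I+P_I\sum_{k=1}^K\mathbf s_k\mathbf s_k^T. \tag{9}$$

We give all interferers the same energy $P_I$ and take their codes $\mathbf s_k$ to be independent $\mathcal N(\mathbf 0,\mathbf I/N)$ vectors. The positive numbers $P,P_I,\sigma^2$ are fixed, and $K/N\to\alpha\in(0,\infty)$.

With a uniformly random orthonormal basis in each eigenspace, $\mathbf A=\mathbf R^{-1}$ has the form (1), and $\mathbf Q$ is independent of the eigenvalues. The SNR loss is $P$ times (2). By *plain truncation* we mean maximization of $\sum_{n\le D}\lambda_n(\mathbf q_n^T\mathbf x)^2$.

*Theorem 3:* In this model, there are $\delta_1,c',C'>0$ such that the following hold for every fixed $\delta\in(0,\delta_1]$, with $D=\lceil(1-\delta)N\rceil$ and $N\to\infty$.

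a) The least expected SNR loss of a rank-$D$ rule has all its limit points in $[c'\delta^{7/3},C'\delta^{7/3}]$. It is attained by (6).

b) The expected SNR loss of plain truncation has all its limit points in $[c'\delta,C'\delta]$.

c) There is $\xi(\delta)>0$ such that, for any list of at most $e^{\xi(\delta)N}$ codes chosen from $\mathbf q_1,\dots,\mathbf q_D$ and the eigenvalues, all listed codes lose at least $c'\delta^{7/3}$ with probability tending to one.

The proof is in Appendix D. The theorem bears on three aspects of the method of [1].

*a) Probability of optimality:* For any sequence of ranks with $\limsup D/N<1$, the probability that the rank-$D$-optimal code is full-rank optimal tends to zero.

*b) Scalability:* The candidate set of [1] has at most $(eN/D)^D$ elements. This is below $e^{\xi(\delta_1)N}$ whenever $D/N$ is below a suitable positive constant. For such $D$, even the candidate with the best exact SNR has, with probability tending to one, a loss bounded away from zero.

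*c) Choice of shift:* Subtracting a multiple of $\mathbf I$ does not affect the full problem, but it matters after truncation. The shifts $0$ and $\bar\lambda$ give the orders $\delta$ and $\delta^{7/3}$. For the shift $\lambda_N$ of [1, Sec. II], part a) and (18) below place the loss between the orders $\delta^{7/3}$ and $\delta^{5/3}$.

## V. Conclusion

For Haar-distributed eigenvectors and spectra that satisfy Assumption 1, we showed that the unavoidable loss of rank reduction is governed by the variance of the discarded eigenvalues. The existing fixed-rank algorithm attains this loss after recentering. In code design against Gaussian interferers, a vanishing loss requires almost all the principal components.

The results are asymptotic and do not conflict with good performance at $N=16$. They do not determine the order of the loss when $N-D=o(N)$. They also use orthogonal invariance, so they do not cover the $\pm1$ interfering codes simulated in [1].

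## Appendix A
## An Identity for the Energy Profile

We use concentration of Haar measure [14, Th. 5.17]. If $\varphi$ is $L$-Lipschitz on $SO(N)$ in the Frobenius norm, then

$$\Pr\{|\varphi-\mathcal E\varphi|>t\}\le2e^{-c_*(N-2)t^2/L^2} \tag{10}$$

with an absolute constant $c_*>0$. The functions to which we apply (10) are unchanged when a column changes sign, so it holds for them on the whole orthogonal group.

For $\beta>0$, let

$$\Phi(\boldsymbol\theta)\triangleq\frac1{\beta N}\log\sum_{\mathbf x\in\{\pm1\}^N}e^{\beta\sum_n\theta_nz_n^2},\qquad F_\beta\triangleq\mathcal E\Phi.$$

Then $F\le F_\beta\le F+(\log2)/\beta$. The function $F_\beta$ is convex and 1-Lipschitz in the maximum norm. As a function of $\mathbf Q$, $\Phi$ is $2\|\boldsymbol\theta\|_\infty$-Lipschitz.

Let $\langle\cdot\rangle$ denote the average over $\mathbf x$ with weights proportional to the terms of the above sum. Put

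$$w_n\triangleq N\frac{\partial F_\beta}{\partial\theta_n}=\mathcal E\langle z_n^2\rangle,\qquad\text{so that}\quad\sum_nw_n=N.$$

Rotating columns $n$ and $k$ of $\mathbf Q$ preserves its law, and hence preserves $\mathcal E\langle z_nz_k\rangle$. At angle zero, the derivatives of $z_n$ and $z_k$ are $z_k$ and $-z_n$. The derivative of the exponent is $2\beta(\theta_n-\theta_k)z_nz_k$. Setting the derivative of $\mathcal E\langle z_nz_k\rangle$ to zero gives

$$w_n-w_k=2\beta(\theta_n-\theta_k)\,\mathcal E\big\{\langle z_n^2z_k^2\rangle-\langle z_nz_k\rangle^2\big\}. \tag{11}$$

In particular, $\theta_n\le\theta_k$ implies $w_n\le w_k$.

*Lemma 1:* Fix $\beta>0$ and an integer $J$. For infinitely many $N$, let $\{1,\dots,N\}$ be partitioned into blocks $\mathcal I_1,\dots,\mathcal I_J$ with $|\mathcal I_j|/N\to\rho_j>0$. Every nonempty open subset of $\mathbb R^J$ contains a point $\boldsymbol\mu$ with the following property. If $\theta_n=\mu_j$ on $\mathcal I_j$, then along a subsequence $w_n\to f_j>0$ on $\mathcal I_j$, where $\sum_j\rho_jf_j=1$ and

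$$\frac1{f_j}-\frac1{f_i}=2\beta(\mu_i-\mu_j)(1-\Gamma_{i,j}). \tag{12}$$

Here $\boldsymbol\Gamma$ is positive semidefinite with entries in $[-1,1]$.

*Proof:* As functions of $\boldsymbol\mu$, the $F_\beta$ are convex, uniformly Lipschitz, and equal at the origin. Along a subsequence they converge to a convex function $G$. Choose $\boldsymbol\mu$ in the given open set where $G$ is differentiable, and set $f_j=\partial_jG(\boldsymbol\mu)/\rho_j$.

Let $Y_j=N^{-1}\sum_{n\in\mathcal I_j}z_n^2\in[0,1]$, and let $\mathbf 1_j$ be the $j$th unit vector. Given $\eta>0$, choose $s>0$ with $G(\boldsymbol\mu\pm s\mathbf 1_j)-G(\boldsymbol\mu)\le\pm s\rho_jf_j+s\eta$. We have

$$\langle e^{\pm\beta NsY_j}\rangle=e^{\beta N(\Phi(\boldsymbol\mu\pm s\mathbf 1_j)-\Phi(\boldsymbol\mu))}.$$

By (10) and Markov's inequality, with probability tending to one the vectors with $|Y_j-\rho_jf_j|>3\eta$ have total weight at most $2e^{-\beta Ns\eta}$. Hence $\mathcal E\langle|Y_j-\rho_jf_j|\rangle\to0$. Since $w_n$ is constant on each block, $w_n\to f_j$ there, and $\sum_j\rho_jf_j=1$.

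Let $\mathbf z'$ be an independent copy of $\mathbf z$ under $\langle\cdot\rangle$, and put $O_j=|\mathcal I_j|^{-1}\sum_{n\in\mathcal I_j}z_nz_n'$. Along a further subsequence, $\mathcal E\langle O_iO_j\rangle\to B_{i,j}$. The matrix $\mathbf B$ is positive semidefinite. The Cauchy–Schwarz inequality and the concentration of the $Y_j$ give $|B_{i,j}|\le f_if_j$.

Averaging (11) over $n\in\mathcal I_i$ and $k\in\mathcal I_j$, for $i\ne j$, yields

$$f_i-f_j=2\beta(\mu_i-\mu_j)(f_if_j-B_{i,j}).$$

If one $f_i$ vanished, all would vanish, contrary to $\sum_j\rho_jf_j=1$. Divide by $f_if_j$ and set $\Gamma_{i,j}=B_{i,j}/(f_if_j)$. □

## Appendix B
## Proof of Proposition 2

Define the positive constants

$$\kappa=\frac{\delta_0\gamma}2,\qquad c_1=2^{-8/\delta_0},\qquad p=\tfrac12\,\nu\big((1-\gamma/4,1]\big).$$

The constants $c_0,C_0$ obtained below depend only on these and on $\gamma$.

Fix $\varepsilon>0$, and let an admissible $\boldsymbol\theta$ be given for each of infinitely many $N$. It suffices to find, for at least one such $N$, a function $f$ that satisfies (7) with error $\varepsilon$. Indeed, the property with error $\varepsilon$ can then fail for only finitely many $N$. Fix $\beta$ with $(\log2)/\beta\le\min\{\varepsilon,\kappa\}/2$.

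*i) Reduction to a grid.* Let $m>8/\gamma$ be an integer. Since $1\in\operatorname{supp}\nu$, there is $p_m>0$ such that, for large $N$, at least $p_mN$ entries of $\boldsymbol\theta$ exceed $1-1/m$.

Round every entry up to the grid $\{j/m:-m\le j\le m\}$. Then choose at most $\min\{p_m,\delta_0\}N/m$ indices of $\mathcal L$, called *probes*, and reassign them so that every grid point receives a fraction of the indices bounded away from zero. The negative grid points are included so that the bottom of the spectrum lies in the interior of the grid.

Pass to a subsequence along which these fractions converge. By Lemma 1, we can replace each $j/m$ by some $\mu_j\in(-1,1)$ with $|\mu_j-j/m|<1/m^2$ so that (12) holds along a further subsequence. Call the resulting vector $\boldsymbol\theta^{(m)}$. The subsequence may depend on $m$.

For admissible $\boldsymbol\theta'$, let $\mathbf v$ equal $\boldsymbol\theta'-\boldsymbol\theta$ off the probes and zero on them. We claim that

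$$|F_\beta(\boldsymbol\theta')-F_\beta(\boldsymbol\theta^{(m)}+\mathbf v)|\le4/m. \tag{13}$$

Changing the other entries first costs at most $2/m$. At least $p_mN$ of them then equal $\mu_m$. Now move the probes along a line segment, within $[-1,\mu_m]$. By the ordering that follows (11), each probe has $w_n\le1/p_m$ throughout, so this move also costs at most $2/m$. This proves (13).

From now on, $w_n$ is evaluated at $\boldsymbol\theta^{(m)}$. Convexity and (13), applied to both $\boldsymbol\theta'$ and $\boldsymbol\theta$, give

$$F(\boldsymbol\theta')\ge F(\boldsymbol\theta)+\frac1N\sum_nw_nv_n-\frac8m-\frac\varepsilon2. \tag{14}$$

*ii) Concavity.* Define $h_m(\mu_j)=-1/f_j$, interpolate linearly, and extend by constants to $[-1,1]$. By (12), $h_m$ is nondecreasing and $4\beta$-Lipschitz. Since $\sum_j\rho_jf_j=1$,

$$h_m(-1)\le-1\le h_m(1)<0. \tag{15}$$

By the Arzelà–Ascoli theorem, $h_m\to h$ uniformly along a sequence of values of $m$.

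Let $\psi$ be continuous on $[-1,1]$ with integral zero. Because $\boldsymbol\Gamma$ is positive semidefinite and $\Gamma_{j,j}\le1$, (12) implies

$$\frac1{m^2}\sum_{i\ne j}\psi(\mu_i)\psi(\mu_j)\,h_m[\mu_i,\mu_j]\le2\beta\Big(\frac1m\sum_j\psi(\mu_j)\Big)^2.$$

The divided differences lie in $[0,4\beta]$ and converge uniformly away from the diagonal. Therefore

$$\iint\psi(s)\psi(t)\,h[s,t]\,ds\,dt\le0. \tag{16}$$

Let $H$ be the convolution of $h$ with a smooth probability density supported near zero. Averaging translates shows that $H$ satisfies (16) for $\psi$ supported in a slightly smaller interval. Let $\psi$ approach the difference of unit masses at $t-s$ and $t+s$. Then

$$H'(t-s)+H'(t+s)-2H[t-s,t+s]\le0.$$

The left side equals $\frac23H'''(t)s^2+o(s^2)$, so $H'$ is concave.

Concave functions with values in $[0,4\beta]$ are uniformly Lipschitz on compact subintervals. As the smoothing shrinks, a subsequence of the functions $H'$ thus converges locally uniformly. It follows that $h$ is continuously differentiable on $(-1,1)$ and that $h'$ is nonnegative and concave. With $M\triangleq\sup h'$, these two properties give

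$$\frac{1-|t|}2\,M\le h'(t)\le M,\qquad -1<t<1. \tag{17}$$

*iii) An upper bound on $M$.* Let $\mathcal I$ consist of $k=\lceil\delta_0N/2\rceil$ indices of $\mathcal L$ that are not probes. For fixed $\mathbf x$, the vector $\mathbf z/\sqrt N$ has the law of $\mathbf g/\|\mathbf g\|$, with $\mathbf g$ standard Gaussian. Hence

$$\Pr\{\|\mathbf z_{\mathcal I}\|^2\le c_1N\}\le\mathcal E\,e^{(\|\mathbf g\|^2-\|\mathbf g_{\mathcal I}\|^2/c_1)/4}\le2^{N/2}c_1^{k/2}\le2^{-3N/2}.$$

There are only $2^N$ binary vectors, so $\sum_{n\in\mathcal I}w_n\ge(c_1-o(1))N$. The entries of $\boldsymbol\theta^{(m)}$ on $\mathcal I$ are below $1-\gamma/2$. Monotonicity now gives $h(1-\gamma/2)\ge-1/c_1$.

Integrate (17) over $[1-\gamma/2,1]$ and use $h(1)\le0$. We obtain

$$M\le M_1\triangleq\frac{16}{c_1\gamma^2},\qquad h\ge-\frac1{c_1}-2M_1\quad\text{on }[-1,1].$$

Moreover, at least $pN$ entries of $\boldsymbol\theta^{(m)}$ exceed $1-\gamma/2$. Since $\sum_nw_n=N$, monotonicity gives $h_m\le-p$ and $h\le-p$ on $[-1,1-\gamma/2]$.

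*iv) A lower bound on $M$.* Let $\hat\theta$ be the mean entry of $\boldsymbol\theta$, so that $1-\hat\theta\ge\delta_0\gamma$. Evaluate (5) at $\mathbf x=\operatorname{sgn}(\mathbf q_1)$ and average over the other eigenvectors. Since $\theta_1=1$ and $\mathcal E\|\mathbf q_1\|_1^2/N\to2/\pi$, for large $N$ we have

$$F(\boldsymbol\theta)\ge\hat\theta+\frac2\pi(1-\hat\theta)-o(1)\ge\hat\theta+\kappa.$$

On the other hand, convexity and $F_\beta(\mathbf 0)=(\log2)/\beta$ give

$$F_\beta(\boldsymbol\theta^{(m)})\le\frac\kappa2+\frac1N\sum_nw_n\theta_n^{(m)}.$$

The mean entry of $\boldsymbol\theta^{(m)}$ is within $4/m$ of $\hat\theta$. Use (13) and $\sum_j\rho_j(f_j-1)=0$, and let $N\to\infty$:

$$\frac\kappa2-\frac8m\le\sum_j\rho_j(\mu_j+1)(f_j-1)\le2\big(\max_jf_j-1\big).$$

By (15), $h(1)\le-1+2M$. If $M<1/4$, then $\max_jf_j$ converges, as $m\to\infty$, to at most $1/(1-2M)\le1+4M$. The last display then gives $M\ge\kappa/16$. This bound also holds if $M\ge1/4$.

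*v) Conclusion.* On $[-1,1-\gamma/2]$, put $f=-1/h$, so that $f'=h'/h^2$. By (17) and steps iii) and iv), on $[0,1-\gamma]$ we have

$$c_0\triangleq\frac{\gamma\kappa}{32\,(1/c_1+2M_1)^2}\le f'\le\frac{M_1}{p^2}\triangleq C_0.$$

These constants do not depend on $\beta$ or $\varepsilon$.

The functions $-1/h_m$ converge uniformly to $f$ on $[-1,1-\gamma/2]$. Every index $n\in\mathcal L$ that is not a probe satisfies $|\theta_n^{(m)}-\theta_n|\le2/m$. Hence, for a large fixed $m$ and large $N$ in its subsequence, $|w_n-f(\theta_n)|\le\varepsilon/4$ at all these indices.

The probes contribute at most $1/(mp)$ in absolute value to the normalized sum in (7). Taking $m$ so large that $8/m+1/(mp)\le\varepsilon/4$, we deduce (7) with error $\varepsilon$ from (14). □

## Appendix C
## Proof of Theorem 2

Put $\ell=c\tau$. By Theorem 1, $F(\boldsymbol\lambda)-F(\boldsymbol\lambda^\flat)\ge7\ell/8$ for large $N$. Under (4), the maxima of $\mathbf x^T\mathbf A\mathbf x/N$ and $\mathbf x^T\bar{\mathbf A}\mathbf x/N$ are 2-Lipschitz in $\mathbf Q$. By (10), each is within $\ell/8$ of its mean except with exponentially small probability.

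Now condition on $\mathbf q_1,\dots,\mathbf q_D$ and on the list. For each listed $\mathbf x$, the quantity $\mathbf x^T\mathbf A\mathbf x/N$ is a 2-Lipschitz function of a Haar matrix of order $N-D$. Its mean is $\mathbf x^T\bar{\mathbf A}\mathbf x/N$, and (10) again bounds the probability of a deviation above $\ell/8$.

The total probability of these exceptional events is at most

$$2(e^{\xi N}+2)\,e^{-c_*(N-D-2)\ell^2/256},$$

which is below $e^{-\xi N}$ for a small $\xi>0$ and large $N$. Outside them, every listed vector has loss at least $7\ell/8-3\ell/8=\ell/2$. □

## Appendix D
## Proof of Theorem 3

We use the following standard facts [15], which hold almost surely. With $t_\pm=(1\pm\sqrt\alpha)^2$, the empirical spectral distribution of $\sum_k\mathbf s_k\mathbf s_k^T$ converges to the law with density $\sqrt{(t_+-t)(t-t_-)}/(2\pi t)$ on $[t_-,t_+]$ and an atom of mass $\max\{1-\alpha,0\}$ at zero. The extreme eigenvalues converge to the extreme points of its support.

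Thus $\mathbf R^{-1}$ almost surely satisfies Assumption 1 with $a=0$ and a deterministic $\nu$. We condition on its eigenvalues. All constants below are deterministic and the SNR loss is at most $P/\sigma^2$, so Fatou's lemma and bounded convergence remove the conditioning. With $a=0$, the normalization (4) is a scaling and preserves plain truncation.

*Parts a) and c).* The map $t\mapsto1/(\sigma^2+P_It)$ has nonzero derivative at $t_+$. Hence the density of $\nu$ vanishes like a square root at its lower edge $a_*>0$. The quantile function of $\nu$ therefore satisfies $q(s)-a_*\sim\chi s^{2/3}$ as $s\to0$, for some $\chi>0$. It follows that

$$\lim_{N\to\infty}T_D=\int_0^\delta(q-a_*)^2-\frac1\delta\Big(\int_0^\delta(q-a_*)\Big)^2\sim\Big(\frac37-\frac9{25}\Big)\chi^2\delta^{7/3}$$

as $\delta\to0$. Proposition 1 and Theorems 1 and 2 give a) and c).

*Part b).* Let $r=N-D$, and let $\boldsymbol\lambda^0$ be $\boldsymbol\lambda$ with its last $r$ entries set to zero. Let $\mathbf x_D$ be the output of plain truncation, and put $u_n=\mathcal E(\mathbf q_n^T\mathbf x_D)^2/N$. Then $F(\boldsymbol\theta)\ge\mathbf u^T\boldsymbol\theta$ for all $\boldsymbol\theta$, with equality at $\boldsymbol\lambda^0$. The expected loss is $\ell_N=F(\boldsymbol\lambda)-\mathbf u^T\boldsymbol\lambda$.

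At $\boldsymbol\lambda$, the numbers $w_n$ are ordered and have mean one, so the last $r$ of them sum to at most $r$. Using convexity of $F_\beta$ and letting $\beta\to\infty$, we obtain the upper bound

$$\ell_N\le F(\boldsymbol\lambda)-F(\boldsymbol\lambda^0)\le\lambda_{D+1}\,r/N. \tag{18}$$

Applied to $\mathbf A-\lambda_N\mathbf I$, the same argument gives $(\lambda_{D+1}-\lambda_N)r/N$, whose limit is $\mathcal O(\delta^{5/3})$.

For the lower bound, set

$$t=\frac{a_*}4,\qquad s=\min\Big\{\frac{a_*}4,\ \frac{1-\gamma-a_*}3,\ \frac{c_0a_*}{24C_0}\Big\}>0.$$

Take $\delta_1$ so small that $2\delta_1<\delta_0$ and, for large $N$, the last $2r$ eigenvalues differ from one another by less than $s$. Let $\mathbf v$ equal $-1$ on the last $r$ indices, $+1$ on the preceding $r$ indices, and zero elsewhere. For large $N$, the vectors $\boldsymbol\lambda^0$, $\boldsymbol\lambda^0-t\mathbf v$, and $\boldsymbol\lambda+s\mathbf v$ are admissible.

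In $\boldsymbol\lambda^0-t\mathbf v$, each entry with $v_n=1$ exceeds each entry with $v_n=-1$ by at least $a_*/4$. Proposition 2 at this vector gives

$$t\,\mathbf u^T\mathbf v\ge F(\boldsymbol\lambda^0)-F(\boldsymbol\lambda^0-t\mathbf v)\ge t\,c_0a_*\delta/4-o(1).$$

In $\boldsymbol\lambda+s\mathbf v$, the corresponding differences lie in $[0,3s]$. Proposition 2 at this vector gives

$$3C_0s^2\delta+o(1)\ge F(\boldsymbol\lambda+s\mathbf v)-F(\boldsymbol\lambda)\ge s\,\mathbf u^T\mathbf v-\ell_N.$$

Combining the two inequalities,

$$\ell_N\ge s\delta\Big(\frac{c_0a_*}4-3C_0s\Big)-o(1)\ge\frac{s\,c_0a_*}8\,\delta-o(1).$$

Since $s$ does not depend on $\delta$, this proves b). □
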